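# The Size of Reward Machines That Overfit Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic reward machines are learned by fitting a minimal machine to the observed rewards up to a tolerance $\epsilon$, which is assumed to bound the noise. We determine what is learned when $\epsilon$ is too small. On a trace of length $N$, the minimal machine has $\Theta(N/\log N)$ states. This holds in every communicating environment whose labels are not predetermined, and for every agent that keeps exploring. For two common kinds of labeling we find the exact asymptotics $I_N/(\kappa\ln N)$, where $I_N$ is the total $\epsilon$-entropy of the rewards and $\kappa$ is an integer determined by the labeling. We also identify the outputs of all minimal machines. Under uniform noise that slightly exceeds the tolerance, they misstate the mean of almost every noisy reward, although few rewards are outliers.

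## 1 Introduction

In many reinforcement learning tasks, the reward depends on what the agent has done earlier. A reward machine [15] keeps the relevant part of this history in a finite automaton. When the machine is unknown, the JIRP algorithm [17] infers a smallest one that reproduces the rewards in its sample.

Corazza, Gavran, and Neider [1] observed that noise makes this machine very large. They introduced stochastic reward machines (SRMs) and the algorithm SRMI, which only requires each reward to lie within a tolerance $\epsilon$ of the machine's mean output. Their analysis takes $\epsilon$ to be a known bound on the noise. A user may underestimate this bound, however, and for Gaussian noise no bound exists. How large is the minimal machine then, and what does it output?

One might expect every outlier to cost a new state, which would give linear growth. In this paper, we show that the growth is slower by a logarithmic factor. The target of a transition can store about $\ln N$ nats, and the randomness of the labels lets the machine retrieve them at the right time. The agent's policy may change arbitrarily along the trace, provided that it keeps exploring.

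In summary, we 1) determine the order of growth of the minimal machine, 2) find the exact constant for the two kinds of labeling used in [1], and 3) use this constant to determine the distribution of outputs of every minimal machine.

### 1.1 Related Work

The growth of reward machines under noise is described qualitatively and through experiments in [1]. We know of no earlier rate. Parac et al. [10] study noise in the labels rather than the rewards. Finding a minimal consistent automaton is NP-hard [3], and Dumitru, Yoshinaka, and Shinohara [2] proved that this remains true for Mealy machines and a single trace. We study the typical value of that optimum.

Matching a counting bound by a construction goes back to Shannon [13] and Lupanov [8]. Gruber and Holzer [4] treat automata for random finite languages, where all words up to a given length are classified. For a single random word, the automatic complexity of Shallit and Wang [12] is linear. Kjos-Hanssen [7] introduced a conditional version and computed it for short random words; Section 5 gives a consequence for it. Manoj and Srebro [9] and Harel et al. [6] study minimal programs and neural networks that interpolate independent noisy examples.

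From information theory we borrow $\epsilon$-entropy [11], random codebooks [14], and the method of types [5]. Theorem 3 is an analogue of the theorem of Weissman and Ordentlich [16] on the empirical distribution of good source codes. The main new step is a decoder that uses asymptotically the least possible number of states while reading labels it does not control.

## 2 Preliminaries

A *labeled MDP* $\mathcal M=(S,s_I,A,p,P,L)$ has finite sets of states and actions, an initial state, transition probabilities $p$, and a labeling $L:S\times A\times S\to2^P$. A *transition* is a triple $(s,a,s')$ of positive probability. We assume that all states are reachable and write $k$ for the number of labels that occur on transitions. A label sequence is *attainable from $s$* if it labels a path of transitions starting at $s$.

The environment SRM $\mathcal T=(V,v_I,2^P,O,\delta,\sigma)$ is a finite deterministic automaton whose outputs come from a finite set $O$ of distributions on $\mathbb R$. At step $t$ it reads the label $\ell_t$ and moves to $v_t=\delta(v_{t-1},\ell_t)$. The reward $r_t$ is a fresh sample from $D_t=\sigma(v_{t-1},\ell_t)$.

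The *product graph* consists of the pairs $(s,v)$ reachable from $(s_I,v_I)$, with edges induced by the transitions of $\mathcal M$. We remove from $O$ all distributions that occur on no edge of this graph.

Consistency depends only on the means of a hypothesis SRM. We therefore treat a *hypothesis* as a Mealy machine with real outputs.

**Definition 1 ([1]).** Let $o_1,\dots,o_N$ be the outputs of a hypothesis on $\ell_1\dots\ell_N$. It is **$\epsilon$-consistent** with the trace $(\ell_1\dots\ell_N,r_1\dots r_N)$ if $|r_t-o_t|\le\epsilon$ for all $t$.

We write $n_N$ for the least number of states of an $\epsilon$-consistent hypothesis. A chain of states shows that $n_N\le N$. The case $\epsilon=0$ is the inference problem of JIRP.

We consider one long episode. If $\epsilon$ is too small and episodes restart many times, some label prefix eventually recurs with rewards more than $2\epsilon$ apart. No hypothesis is then consistent with all traces.

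**Assumption 1.**

- (a) The product graph is strongly connected, and two different label sequences of equal length are attainable from $s_I$.
- (b) After every history, the agent chooses each action with probability at least a constant $\beta>0$.
- (c) Either $\epsilon>0$ and every $D\in O$ has a finite mean, or $\epsilon=0$ and every $D\in O$ has finite support.

This assumption holds throughout. The agent may depend on $N$ and on past rewards, so it may be learning. The objects $\mathcal M,\mathcal T,\epsilon,\beta$ are fixed, and *whp* means with probability tending to $1$ as $N\to\infty$.

## 3 Entropy of rewards and capacity of states

The size of the minimal machine is governed by two quantities. The first measures how much information is needed to reproduce a reward within the tolerance.

**Definition 2.** For distributions $D$ and $Q$ on $\mathbb R$, let
$$\Phi_D(Q)=\mathbb E_{r\sim D}\bigl[-\ln Q([r-\epsilon,r+\epsilon])\bigr].$$
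The **$\epsilon$-entropy** of $D$ is $h(D)=\inf_Q\Phi_D(Q)$. The $\epsilon$-entropy of the trace is $I_N=\sum_{t\le N}h(D_t)$.

**Lemma 1.** *Let $D\in O$.*

1. *$h(D)$ is finite. It is zero iff $D$ is supported in a closed interval of length $2\epsilon$.*
2. *If $\epsilon=0$, then $h(D)$ is the Shannon entropy of $D$.*
3. *If $D$ is uniform on $[\mu-b,\mu+b]$ and $b/2<\epsilon<b$, then $h(D)=2(1-\epsilon/b)\ln2$. The unique minimizer of $\Phi_D$ puts mass $1/2$ on each of $\mu\pm(b-\epsilon)$.*

If $h(D)=0$ for all $D\in O$, replacing each output of $\mathcal T$ by the midpoint of its support shows that $n_N\le|V|$ almost surely. Otherwise we say that $\epsilon$ is **too small**.

The second quantity bounds the number of transitions per state that can store information.

**Definition 3.** For a partition $\Pi$ of $S$, let $E_\Pi$ be the set of triples $(U,\ell,U')$ with $U,U'\in\Pi$ such that some transition labeled $\ell$ leads from $U$ to $U'$. The **capacity** of $\mathcal M$ is
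$$\kappa=\min_\Pi\bigl(|E_\Pi|-|\Pi|\bigr).$$

The partition with one class gives $\kappa\le k-1$. We also have $\kappa\ge1$: every class has an outgoing edge, and some class has two by Assumption 1(a).

## 4 Inferring SRMs with too small a tolerance

We first give the order of growth, then the exact constant, and finally the outputs.

### 4.1 Order of growth

**Theorem 1.** *Suppose that $\epsilon$ is too small. Then $n_N=\Theta(N/\ln N)$ whp. Moreover, for every $\eta>0$, whp*
$$n_N\ge(1-\eta)\frac{I_N}{\kappa\ln N}.$$

The lower bound holds because hypotheses with $n$ states have only about $n^{\kappa n}$ behaviors on attainable sequences, once their outputs are rounded.

For the upper bound, it is natural to cut the trace into blocks of logarithmic length and cover them by a small codebook. Each codeword is played by a short path of states, which we call a *handle*. The difficulty is that many blocks share a handle, and at its end the machine must know which block comes next.

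### 4.2 The exact constant

We use the last labels of a block to tell it apart from the other blocks on its handle. They lead the machine to a transition used by this block alone, and that transition points to the next handle. Almost all states are spent on this branching.

**Definition 4.** A **fan** is a finite nonempty set $W$ of nonempty label sequences, all attainable from one state, none of which is a prefix of another. Its *nodes* are the proper prefixes of its members. Two distinct nodes *clash* if some label extends both to prefixes of members of $W$. The **cost** of $W$ is the least number of colors needed to give clashing nodes different colors.

Nodes of one color use disjoint sets of labels and can share a state. A fan thus provides $|W|$ exit transitions with $\operatorname{cost}(W)$ states.

**Lemma 2.** *There is a constant $C_0$, depending only on $\mathcal M$ and $\mathcal T$, such that for every fan $W$ and every $\eta>0$, whp*
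$$n_N\le\frac{\operatorname{cost}(W)+C_0}{|W|}\cdot\frac{I_N+\eta N}{\ln N}.$$

Two kinds of labeling admit fans that meet the lower bound.

- $\mathcal M$ has an **idle label** $\ell_0$ if there are a state $s$ and a number $i_0$ such that $\ell_0^i\ell$ is attainable from $s$ for all $i\ge i_0$ and all $k$ labels $\ell$. This includes every MDP in which all label sequences are attainable.
- $\mathcal M$ has **transition labels** if the label of a transition determines its source and target states.

**Theorem 2.** *Suppose that $\epsilon$ is too small. If $\mathcal M$ has an idle label, then $\kappa=k-1$. If it has transition labels, then $\kappa=k-|S|$. In both cases,*
$$\frac{n_N\ln N}{I_N}\longrightarrow\frac1\kappa\qquad\text{in probability.}$$

Appendix A shows that some condition on the labeling is needed.

### 4.3 Outputs of inferred SRMs

By Theorem 2, a minimal machine has almost no capacity to spare, so it must encode the rewards optimally. For a hypothesis with outputs $o_t$, let $\widehat Q_D$ be the empirical distribution of the $o_t$ over the steps with $D_t=D$.

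**Theorem 3.** *In either case of Theorem 2, suppose that $D\in O$ and that $\Phi_D$ has a unique minimizer $Q^*$. Let $\mathcal N$ be a weak neighborhood of $Q^*$. Then whp every minimal $\epsilon$-consistent hypothesis satisfies $\widehat Q_D\in\mathcal N$.*

Together with Lemma 1, this gives the following.

**Corollary 1.** *In either case of Theorem 2, let $D\in O$ be uniform on $[\mu-b,\mu+b]$ with $b/2<\epsilon<b$, and let $\eta>0$. Whp, every minimal $\epsilon$-consistent hypothesis outputs a value within $\eta$ of $\mu-(b-\epsilon)$ or $\mu+(b-\epsilon)$ on all but a fraction $\eta$ of the steps with $D_t=D$.*

These results describe SRMI after a first episode of length $N$. Since $n_N\to\infty$, whp no change of outputs can repair a fixed initial hypothesis, and SRMI infers a machine with $n_N$ states. Its *Estimates* step preserves size and consistency, so Theorem 3 also applies after that step.

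## 5 Results

We evaluate the formulas for environments like the two case studies of [1], run as continuing tasks that satisfy Assumption 1. The figures are asymptotic and are not measurements.

**Mining.** There are six labels: the empty label and five kinds of special cells. The empty label is idle if a connected blank region touches all five kinds and lets the agent stay in place. Then $\kappa=5$.

Suppose that the rewards for sales are uniform with half-width $b$, all other rewards are deterministic, and $\epsilon=0.9b$. A trace with $m$ sales has $I_N=0.2\,m\ln2$, so
$$n_N\sim\frac{m}{25\log_2N}.$$
Only one sale in ten lies farther than $\epsilon$ from its mean. Nevertheless, every minimal machine misstates the mean by about $0.1b$ on almost every sale.

**Harvest.** There are three MDP states and each transition is its own label, so $\kappa=k-3$. If the rewards have finite support, JIRP needs $(1+o(1))I_N/((k-3)\ln N)$ states, where $I_N$ is their total Shannon entropy.

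If instead some reward distribution has no atoms, its samples are distinct and need distinct transitions. JIRP then needs $\Theta(N)$ states. Any positive tolerance reduces this to $O(N/\ln N)$.

**Random words.** Take one MDP state, two labels, fair binary rewards, and $\epsilon=0$. By Theorem 2, the smallest Mealy machine mapping a random binary word to an independent one has $(1+o(1))N/\log_2N$ states. This is also an upper bound on their conditional automatic complexity. Kjos-Hanssen [7] found typical values near $N/4$ for $N\le20$; that linear trend therefore does not continue.

## 6 Conclusion

When the tolerance is too small, the minimal reward machine grows as $N/\ln N$. With an idle label or transition labels, it acts as an optimal lossy code for the noise, which determines its size and its distribution of outputs. For other labelings we have determined the order of growth, and the exact constant remains open.

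## A Additional results

The constant $1/\kappa$ is not correct for every labeling. Let $S=\{1,2,3\}$. At each step the agent moves to one of the other two states, and the label is the state entered. Partitions with one, two, and three classes give the values $2$, $3$, and $3$, so $\kappa=2$.

Let $\mathcal T$ track the MDP state. On leaving $s$, it pays a uniform element of $\{2s,2s+1\}$. With $\epsilon=0$ we have $I_N=N\ln2$. We claim that $n_N\sim I_N/\ln N$ in probability, twice the lower bound of Theorem 1.

For the upper bound, apply Lemma 2 to the fan of all $2^j$ sequences of length $j$ attainable from $s_I$. It has $2^j-1$ nodes, and $j$ may be arbitrarily large.

For the lower bound, form the product of an $n$-state hypothesis with $\mathcal M$. Keep an edge leaving $(q,s)$ only if its output lies in $\{2s,2s+1\}$. Each of the three transitions of $q$ is kept for at most one $s$. Hence at most one vertex $(q,s)$ has out-degree two, and the others have out-degree at most one.

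The reachable part therefore has at most $n+1$ edges outside a search tree. The encoding in Lemma 4 below, extended to record which edges are kept, gives at most $C^nn^{n+1}$ such graphs with outputs. Each reproduces the trace with probability at most $2^{-N}$. A union bound proves the claim.

## B Proofs

### B.1 Proof of Lemma 1 and basic facts

*Proof of Lemma 1.* Let $Q_0$ be the Cauchy distribution if $\epsilon>0$, and the uniform distribution on all possible rewards if $\epsilon=0$. For some constant $C$, almost surely,
$$-\ln Q_0([r-\epsilon,r+\epsilon])\le C+2\ln(1+|r|).\tag{1}$$
Thus $h(D)$ is finite.

If the support of $D$ fits into an interval of length $2\epsilon$, a point mass at its center gives $h(D)=0$. Otherwise there are two sets of positive $D$-mass at distance greater than $2\epsilon$. Their closed $\epsilon$-neighborhoods are disjoint, so for every $Q$ one of them has $Q$-mass at most $1/2$. Hence $h(D)>0$. This proves part 1, and part 2 is Gibbs' inequality.

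For part 3, take $\mu=0$ and put $e=b-\epsilon<\epsilon$. For $x\in(-e,e)$, the rewards $x-\epsilon$ and $x+\epsilon$ have windows $[x-2\epsilon,x]$ and $[x,x+2\epsilon]$. Unless $x$ is an atom of $Q$, the masses of these windows sum to at most $1$. Their negative logarithms then sum to at least $2\ln2$. Integrating over $x$ with density $1/(2b)$ gives $\Phi_D(Q)\ge2(e/b)\ln2$, and the stated distribution attains this value.

Equality requires almost every remaining reward $r\in[e-\epsilon,\epsilon-e]$ to have a window of mass $1$. So $Q$ is supported in $[-e,e]$. Equality also requires $Q([x,\infty))=1/2$ for almost every $x\in(-e,e)$, which determines $Q$. ∎

For the remaining proofs, we continue the trajectory beyond time $N$ with uniformly random actions. We draw independent samples $r_{t,D}\sim D$ for all $t$ and all $D\in O$, and set $r_t=r_{t,D_t}$.

Let $\mathcal F_t$ contain the transitions, samples, and auxiliary coin tosses up to time $t$. Let $\mathcal G_t$ also contain all future samples. Given either $\sigma$-field, each transition leaving the current state has probability at least a constant $\theta>0$. Write $\Delta$ for the number of vertices of the product graph, and $N_D$ for the number of steps $t\le N$ with $D_t=D$. We use four facts.

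**(F1)** There is $c>0$ such that whp $N_D\ge cN$ for all $D\in O$. Indeed, each period of $\Delta$ steps contains an occurrence of $D$ with conditional probability at least $\theta^\Delta$. If $\epsilon$ is too small, it follows that $I_N=\Theta(N)$ whp.

**(F2)** If $f\in L^2(D)$, then $\frac1N\sum_{t\le N:\,D_t=D}(f(r_t)-\mathbb E_Df)\to0$ in probability. This is Chebyshev's inequality for martingale differences.

**(F3)** There is $g$ such that every vertex of the product graph has two closed walks of length $g$ with different label sequences $u_0,u_1$.

To see this, walk to the initial vertex, follow either sequence from Assumption 1(a), and return. This gives label sequences $u,u'$, neither a prefix of the other. Take $uu'$ and $u'u$, and pass to powers to obtain one length for all vertices.

Consequently, given $\mathcal G_t$, the next $j$ labels equal any prescribed sequence with probability at most $(1-\theta^g)^{\lfloor j/g\rfloor}$. The same holds at stopping times.

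**(F4)** A nonnegative supermartingale starting at $1$ ever exceeds $N^2$ with probability at most $N^{-2}$. This is Ville's inequality.

### B.2 The information in a hypothesis

For $j\in\mathbb N$, divide $[-j,j)$ into half-open intervals of length $2^{-j}$. These intervals and the two remaining rays are called *cells*. Let $Y_j(r)$ be the union of the cells that meet $[r-\epsilon,r+\epsilon]$, and put
$$\Phi^j_D(Q)=\mathbb E_{r\sim D}[-\ln Q(Y_j(r))].$$
The first lemma shows that this rounding loses little.

**Lemma 3.**

1. *For every $\eta>0$ and all large $j$, every distribution $Q$ satisfies $\Phi^j_D(Q)\ge h(D)-\eta$.*
2. *Suppose that $\Phi_D$ has a unique minimizer with weak neighborhood $\mathcal N$. There is $\gamma>0$ such that, for all large $j$, every $Q\notin\mathcal N$ satisfies $\Phi^j_D(Q)\ge h(D)+\gamma$.*

*Proof.* Let $j_i\to\infty$ and let $Q_i$ be distributions. By Helly's theorem, we may pass to a subsequence converging vaguely to a measure $Q$ of mass at most $1$.

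Fix $r$ and $\zeta>0$. Eventually $Y_{j_i}(r)$ lies in the compact interval $[r-\epsilon-\zeta,r+\epsilon+\zeta]$. Letting $\zeta\to0$ gives $\limsup_iQ_i(Y_{j_i}(r))\le Q([r-\epsilon,r+\epsilon])$. By Fatou's lemma,
$$\liminf_i\Phi^{j_i}_D(Q_i)\ge\Phi_D(Q)\ge h(D)-\ln Q(\mathbb R).$$
This excludes a sequence of counterexamples to part 1.

If part 2 failed, we could choose $Q_i\notin\mathcal N$ so that the left side is at most $h(D)$. Then $Q$ has mass $1$ and is the minimizer. The convergence is therefore weak, which contradicts $Q_i\notin\mathcal N$. ∎

Call two hypotheses *alike* if their outputs lie in the same cells on every sequence attainable from $s_I$.

**Lemma 4.** *For fixed $j$, the hypotheses with $n$ states form at most $C^nn^{\kappa n+1}$ classes of alike hypotheses, where $C$ is a constant.*

*Proof.* Let $\Pi$ attain $\kappa$. Given a hypothesis with transition function $\delta'$, form a graph on the pairs $(q,U)$. Each $(U,\ell,U')\in E_\Pi$ gives an edge from $(q,U)$ to $(\delta'(q,\ell),U')$, marked with the cell of the output. The part reachable from the initial pair determines the class of the hypothesis.

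Explore this part by breadth-first search, using a fixed order on $E_\Pi$. For each edge, record its cell and whether its target is new. There are at most $n|E_\Pi|$ edges, so these records take at most $C^n$ values. If the target is old, also record its index among the at most $n$ discovered vertices over $U'$. Together, the records determine the marked graph up to renaming its vertices.

Let $n_U\le n$ be the number of reachable vertices over $U$. Since each $U$ has out-degree $\deg U\ge1$, the number of edges with an old target is
$$1+\sum_Un_U(\deg U-1)\le1+\kappa n.\qquad∎$$

**Lemma 5.** *Fix $j$ and $\eta\in(0,1)$. Whp, every $\epsilon$-consistent hypothesis with $n\le N$ states satisfies*
$$\kappa n\ln N+O(n+\ln N)\ \ge\ (1-\eta)\sum_{D\in O}N_D\,\Phi^j_D(\widehat Q_D).$$

*Proof.* Let $Z_t$ be the cell containing $o_t$, and let $\pi_D$ be the law of $Y_j(r)$ for $r\sim D$. The function $Y_j$ takes finitely many values. Fix a class of alike hypotheses and a family $f(\cdot\mid D,Z)$ of probability vectors on these values. Both $D_t$ and $Z_t$ are determined before $r_t$ is revealed, so
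$$\Lambda=\prod_{t\le N}\frac{f(Y_j(r_t)\mid D_t,Z_t)}{\pi_{D_t}(Y_j(r_t))}$$
has expectation at most $1$.

Only $N^{O(1)}$ families have all entries equal to fractions with denominators at most $N$. Apply Markov's inequality and take a union bound over these families, all $n\le N$, and the classes of Lemma 4. With probability at least $1-1/N$, in all these cases,
$$\ln\Lambda\le\kappa n\ln N+O(n+\ln N).\tag{2}$$

Now take a consistent hypothesis. Let $N_{D,Z,Y}$ count the steps with $D_t=D$, $Z_t=Z$, and $Y_j(r_t)=Y$. Omitted indices are summed over. Choose $f(Y\mid D,Z)=N_{D,Z,Y}/N_{D,Z}$, using any point mass if $N_{D,Z}=0$.

By consistency, $N_{D,Z,Y}>0$ implies $Z\subseteq Y$. Also $\sum_{Z\subseteq Y}N_{D,Z}=N_D\widehat Q_D(Y)$. The log-sum inequality, followed by the nonnegativity of relative entropy, gives
$$\ln\Lambda\ \ge\ \sum_{D,Y}N_{D,Y}\ln\frac{N_{D,Y}}{N_D\,\pi_D(Y)\,\widehat Q_D(Y)}\ \ge\ \sum_{D,Y}N_{D,Y}\bigl(-\ln\widehat Q_D(Y)\bigr).$$
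By (F1) and (F2), whp $N_{D,Y}\ge(1-\eta)N_D\pi_D(Y)$ for all $D,Y$. This event does not depend on the hypothesis. Combining it with (2) proves the lemma. ∎

### B.3 Proof of Lemma 2

We prove the lemma with $C_0=2g$. Fix $\eta\in(0,1/4)$. Constants below may depend on $\eta$ and $W$.

**Parameters.** Let $W$ be attainable from $s$, and fix a vertex $x=(s,v)$ of the product graph. With $u_0,u_1$ from (F3) at $x$, put
$$W^+=\{u_0,u_1\}^{\nu}\,W,\qquad \nu=\lceil2\log_2\ln\ln N\rceil.$$
This is a fan attainable from $s$. It has $K=2^\nu|W|=\Theta((\ln\ln N)^2)$ members, of length at most $y=O(\ln\ln\ln N)$. Its nodes consist of $2^\nu$ copies of the nodes of $W$ and fewer than $2g\cdot2^\nu$ others. Hence
$$\frac{\operatorname{cost}(W^+)}{K}\le\frac{\operatorname{cost}(W)+2g}{|W|}.\tag{3}$$

By (F3), choose $\alpha=O(\ln\ln N)$ so that every sequence of $\alpha$ labels has conditional probability at most $\ln^{-2}N$. Note that $\alpha=o(K)$. Put
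$$J=\lceil\sqrt{\ln N}\rceil,\qquad z=\alpha+J(\Delta+y)=(\ln N)^{1/2+o(1)},\qquad d=\lceil\eta^{-1}\ln N\rceil.$$

For each $D\in O$, fix a point $o_D$ in its support. Then $D([o_D-\epsilon,o_D+\epsilon])>0$. Also choose $Q_D$ with $\Phi_D(Q_D)\le h(D)+\eta$. By mixing in a small multiple of $Q_0$, we may assume that (1) holds for $Q_D$ with a larger constant. Define
$$\xi_t=-\ln Q_{D_t}([r_t-\epsilon,r_t+\epsilon]).$$
These variables have bounded second moments. By (F2), whp $\sum_{t\le N}\xi_t\le I_N+2\eta N$.

**Cutting the trace into blocks.** A block starting at time $t_0$ consists of a body and a tail. The *body* ends at the first time $\tau$ with
$$\sum_{t_0<t\le\tau}(\xi_t+\eta)\ge(1-2\eta)\ln N.$$
It has length at most $d$. The *tail* first lets $\alpha$ steps pass and then makes up to $J$ consecutive trials, each allotted $\Delta+y$ steps.

In a trial starting at $t_1$, let $t$ be the first time in $[t_1,t_1+\Delta)$ at which the product is at $x$. The trial fails if there is no such time. For $w\in W^+$, let $E_{t,w}$ be the event that the next labels spell $w$ and that $|r_{t'}-o_{D_{t'}}|\le\epsilon$ for $t<t'\le t+|w|$.

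These events are disjoint because $W^+$ is a fan. For a constant $\theta_1\in(0,1)$,
$$\rho_{t,w}:=\Pr(E_{t,w}\mid\mathcal F_t)\ \ge\ \rho:=\theta_1^{\,y}=(\ln\ln N)^{-O(1)}.$$
We equalize their probabilities by rejection sampling: if $E_{t,w}$ occurs, a fresh coin accepts it with probability $\rho/\rho_{t,w}$. Thus
$$\Pr(w\text{ is accepted}\mid\mathcal F_t)=\rho\qquad\text{for every }w\in W^+.\tag{4}$$

On acceptance, the block ends at $t+|w|$. We call $t$ its *departure time*, $t-\tau$ its *delay*, and $w$ its *exit*. Its *address* is the sequence of the last $\alpha$ labels up to time $t$. If all trials fail, the block ends at $\tau+z$. This has conditional probability at most
$$(1-\theta^\Delta\rho)^J\le\exp\bigl(-(\ln N)^{1/2-o(1)}\bigr).\tag{5}$$

The next block starts where this one ends. Every block has length $O(\ln N)$. Whp, the number $B$ of blocks completed by time $N$ satisfies
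$$B\le\frac{I_N+3\eta N}{(1-2\eta)\ln N}=O(N/\ln N).\tag{6}$$

**Encoding the rewards.** Call a time $t$ *wild* if $|r_{t,D}|>\ln^3N$ for some $D$. By Markov's inequality, the expected number of wild times up to $N$ is $O(N/\ln^3N)$. At all other times, every sample can be rounded, with error at most $\epsilon$, to a fixed set of $O(\ln^3N)$ values.

Independently of everything else, draw $\lceil N^{1-\eta}\rceil$ tables $\psi:\{1,\dots,d\}\times O\to\mathbb R$ with independent entries $\psi(i,D)\sim Q_D$. We include them in $\mathcal F_0$. A table *fits* a body if $|\psi(t-t_0,D_t)-r_t|\le\epsilon$ throughout the body.

Suppose that a body has no wild time. Its last term $\xi_\tau$ is then $O(\ln\ln N)$ by (1). Given the trace and the blocks, each table fits it with probability $\exp(-\sum\xi_t)\ge N^{-1+2\eta-o(1)}$. So the probability that no table fits is at most $\exp(-N^{\eta-o(1)})$.

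A block is *regular* if it has an exit, contains no wild time up to its departure, and has a body that some table fits. At most $N$ blocks start before time $N$. By (5) and the two estimates above, the expected total length of the irregular completed blocks is $O(N/\ln^2N)$. Whp it is therefore $o(N/\ln N)$.

The *type* of a regular block consists of:

- the index of the first table that fits its body;
- the length of the body and the delay;
- the rounded samples $r_{t',D}$, for all $D\in O$ and all times $t'$ after the body up to the departure.

The number of possible types is at most
$$\lceil N^{1-\eta}\rceil\,d\,z\,\bigl(O(\ln^3N)\bigr)^{z|O|}=N^{1-\eta+o(1)}.$$
The same bound holds for triples $(\chi,u,w)$ of a type, an address, and an exit.

Each type $\chi$ determines a table $\psi_\chi$ with the following property. In every block of that type, $|\psi_\chi(t'-t_0,D_{t'})-r_{t'}|\le\epsilon$ at all steps up to the departure.

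**Balancing exits and addresses.** Let $X_{\chi,u,w}$ count the regular blocks among the first $B$ that have the given triple, and put $X_{\chi,u}=\sum_wX_{\chi,u,w}$. We show that whp
$$X_{\chi,u,w}\le(1+\eta)X_{\chi,u}/K+O(\ln N)\qquad\text{for all }\chi,u,w,\tag{7}$$
$$\sum_\chi\max_uX_{\chi,u}\le2zB/\ln^2N+N^{1-\eta+o(1)}.\tag{8}$$

For (7), fix a triple and follow its running counts over the trials that reach $x$. At the time $t$ of reaching $x$, the $\sigma$-field $\mathcal F_t$ determines whether acceptance would give a regular block of type $\chi$ and address $u$. If so, (4) says that $X_{\chi,u}$ increases with probability $K\rho$ and $X_{\chi,u,w}$ with probability $\rho$. Since
$$1-K\rho+\frac{(1+\eta)\rho+(K-1)\rho}{1+\eta/K}=1,$$
the process $(1+\eta)^{X_{\chi,u,w}}(1+\eta/K)^{-X_{\chi,u}}$ is a martingale. By (F4) and a union bound, whp it never exceeds $N^2$ for any triple. Taking logarithms and using $\ln(1+\eta)\ge\eta/(1+\eta)$ gives (7).

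For (8), say that a block *matches* $\chi$ if a departure after the delay specified by $\chi$ would make it regular of type $\chi$. Types record the samples for all $D$, so matching does not depend on the labels in the tail. It is therefore determined by $\mathcal G_\tau$. A block matches at most one type per delay. If $B_\chi$ counts the completed blocks matching $\chi$, it follows that $\sum_\chi B_\chi\le zB$.

To be counted in $X_{\chi,u}$, a block must match $\chi$ and display $u$ at a prescribed position after $\tau$. Given $\mathcal G_\tau$, the latter has probability at most $\ln^{-2}N$. Hence, with running counts over the blocks, $\exp(X_{\chi,u}-2B_\chi/\ln^2N)$ is a supermartingale. By (F4) and a union bound, whp
$$X_{\chi,u}\le2B_\chi/\ln^2N+2\ln N$$
for all $\chi,u$. Summing over $\chi$ gives (8).

**Building the machine.** Give each irregular block, and the final incomplete block, a private chain of states that outputs its rewards.

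Number the regular blocks with triple $(\chi,u,w)$ by $i=1,\dots,X_{\chi,u,w}$. Block $i$ passes through three parts, which we create only if some block uses them.

1. The *handle* $(\chi,i)$ counts steps and simulates $\mathcal T$. In state $(j,v')$, on label $\ell$, it outputs $\psi_\chi(j+1,\sigma(v',\ell))$ and moves to $(j+1,\delta(v',\ell))$. The block enters at $(0,v_{t_0})$. A handle has $O(\ln N)$ states.
2. During the last $\alpha$ steps before departure, the handle also remembers the labels read in these steps. We include only prefixes of the addresses that occur on this handle, which costs at most $|V|\alpha$ states per address. After reading $u$, the machine enters the root of the fan $(\chi,i,u)$.
3. The *fan* $(\chi,i,u)$ is a copy of $W^+$ with nodes of equal color merged. Each pair of a color and a label belongs to at most one node, so its transitions are well defined. At node $\lambda$, on label $\ell$, it outputs $o_D$ for $D=\sigma(\delta(v,\lambda),\ell)$.

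The numbering ensures that each exit transition of each fan is used by at most one block. Direct the last transition of every block to the entry state of the next block. Start the machine at the entry state of the first block, and complete all undefined transitions arbitrarily.

By induction over the blocks, the run follows the intended route. Up to each departure, its outputs are within $\epsilon$ of the rewards by the property of $\psi_\chi$. At departure $\mathcal T$ is in state $v$, and $E_{t,w}$ gives the same guarantee inside the fan. The machine is thus $\epsilon$-consistent.

**Counting states.** The chains have $o(N/\ln N)$ states. The number of handles is at most the left side of (8). By (6) and $z=o(\ln N)$, they also have $o(N/\ln N)$ states in total.

By (7), the number of fans is
$$\sum_{\chi,u}\max_wX_{\chi,u,w}\le(1+\eta)B/K+N^{1-\eta+o(1)}.$$
Each fan, together with its address states, has at most $\operatorname{cost}(W^+)+|V|\alpha$ states. Using (3), (6), and $\alpha=o(K)$, we obtain whp
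$$n_N\le\frac{\operatorname{cost}(W)+2g}{|W|}\cdot\frac{(1+\eta)(I_N+3\eta N)}{(1-2\eta)\ln N}+o\Bigl(\frac N{\ln N}\Bigr).$$
Since $I_N=O(N)$ and $\eta$ was arbitrary, the lemma follows. ∎

### B.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* Apply Lemma 5 to a minimal hypothesis, with $j$ large enough for Lemma 3(1). Whp,
$$n_N(\kappa\ln N+O(1))+O(\ln N)\ge(1-\eta)(I_N-\eta N).$$
By (F1), $I_N=\Theta(N)$ whp. As $\eta$ is arbitrary, the lower bound follows. Lemma 2, applied to a fan consisting of one label, gives $n_N=O(N/\ln N)$. ∎

*Proof of Theorem 2.* Put $\kappa'=k-1$ in the first case and $\kappa'=k-|S|$ in the second. The partition with one class, respectively the partition into singletons, shows that $\kappa\le\kappa'$. We construct fans $W_j$ with $\operatorname{cost}(W_j)\le j$ and $|W_j|=\kappa'j+O(1)$.

With an idle label, take $W_j=\{\ell_0^i\ell:\ i_0\le i<j,\ \ell\ne\ell_0\}$. It has $j$ nodes and $(k-1)(j-i_0)$ members.

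With transition labels, every sequence attainable from $s_I$ ends in a well-defined state. Let $\mathcal P$ be a maximal prefix-closed set of such sequences in which at most $j$ end in any one state. We claim that exactly $j$ end in each state.

Suppose that fewer than $j$ end in $s'$. By maximality, every one-step extension of a member of $\mathcal P$ that ends in $s'$ belongs to $\mathcal P$. So fewer than $j$ members end in each predecessor of $s'$. By strong connectivity, this holds for all states. Then $\mathcal P$ is closed under all attainable extensions and is infinite, a contradiction.

Let $W_j$ consist of the attainable one-step extensions of members of $\mathcal P$ that lie outside $\mathcal P$. This is a fan whose nodes lie in $\mathcal P$. There are $jk$ extensions, of which $j|S|-1$ belong to $\mathcal P$. Hence $|W_j|=\kappa'j+1$. Nodes ending in different states do not clash, because a label determines its source. So $j$ colors suffice.

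In both cases, Lemma 2 with large $j$ gives $n_N\ln N/I_N\le1/\kappa'+\eta$ whp, for every $\eta>0$. Theorem 1 gives $n_N\ln N/I_N\ge1/\kappa-\eta$ whp. Since $\kappa\le\kappa'$, we conclude that $\kappa=\kappa'$ and that the ratio converges to $1/\kappa$. ∎

*Proof of Theorem 3.* Take $\gamma$ from Lemma 3(2) and $c$ from (F1). Given $\eta>0$, choose $j$ large enough for Lemma 3(2), and for Lemma 3(1) with every distribution in $O$.

By Theorem 2, whp the left side in Lemma 5 is at most $I_N+\eta N$ for all minimal hypotheses. If one of them had $\widehat Q_D\notin\mathcal N$, the right side would be at least
$$(1-\eta)(I_N-\eta N+\gamma cN).$$
Since $I_N=O(N)$ and $\gamma c$ does not depend on $\eta$, this is impossible for sufficiently small $\eta$. ∎
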